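# Robust Infinitesimal-Horizon MPC of Plant-Independent Size: For Linear Plants, $n$ Polynomial Barriers Suffice and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many polynomial barrier functions of plant-independent degree can replace the prediction horizon of robust model predictive control (MPC). Consider a stabilizable continuous-time linear plant with $n$ states, compact convex constraints, and a bounded persistent disturbance. Suppose that the constraints, tightened by a factor $1-\varepsilon$, can be met robustly from the origin. We prove that $n$ barrier constraints make infinitesimal-horizon MPC robustly safe from every state from which any controller can meet the tightened constraints. For fixed dimensions, their degree is polynomial in $1/\varepsilon$ and in the asymmetry of the constraints. It is independent of the system matrices and the disturbance set. With $n-1$ barriers, no such bound exists. A single barrier suffices at a degree logarithmic in the ratio $\chi$ of the plant's time scales. For planar plants, its worst-case degree has the exact order $\sqrt{\log\chi}$.

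## I. Introduction

Model predictive control (MPC) enforces constraints by looking ahead, and under disturbances this is expensive. Min-max feedback MPC [3] optimizes over a scenario tree that grows exponentially with the horizon. Tube MPC [4], [5] restricts the feedback policy and may give up part of the feasible set. In both cases the horizon must cover the slowest maneuver while the step size resolves the fastest one.

Olucak, de Oliveira, and Cunis [1] proposed to remove the horizon. Their *infinitesimal-horizon MPC* ($\partial$MPC) solves a quadratic program (QP) in the current input, subject to one precomputed polynomial barrier constraint. An input-to-state stable version followed in [2]; robust barrier constraints also appear in [6]. The experiments in [1] suggest that low degrees can replace very long horizons. However, the difficulty of a long horizon might return as the degree of the barrier. The goal of this work is to decide whether it does for linear plants under persistent disturbances.

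Existing approximation results leave this open. Polyhedra and polynomial sublevel sets are universal families of contractive sets [7], [8]. The maximal robust controlled invariant set can be approximated by invariant polytopes [9], and convergence rates of backward reachable sets are known [10]. Polynomial support functions lead to convex synthesis conditions [11]. None of these results bounds the complexity independently of the plant. For Lyapunov functions of switched linear systems [12] and of polynomial systems [13], degree bounds in terms of the size of the model alone are false.

In summary, it was known that polynomial barriers are expressive enough for each fixed plant, but not whether one controller size serves all plants of a given order. We show that the answer depends on the number of barrier constraints. The main contributions are:

*a) Plant-independent size:* For stabilizable linear plants with compact convex constraints and a robustly safe origin, $n$ barriers of plant-independent degree recover the maximal robust controlled invariant set, up to an $\varepsilon$-tightening of the constraints. One scalar controller state adds an exponential input-to-state estimate (Theorem 1).

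*b) Necessity:* At any fixed degree, some plant of order $n$ admits no system of $n-1$ barriers, however small the certified set (Theorem 2).

*c) The price of one barrier:* Under the same assumptions as in a), a single barrier of degree $O(1+\log\chi)$ suffices. For $n=2$ the worst-case degree is $\Theta(\sqrt{\log\chi})$ as $\chi\to\infty$ (Theorem 3).

The proofs borrow from several sources. The construction uses extremal aiming [14], orthonormal cascade realizations [16], and the hierarchy of composite Lyapunov functions [15]. The scalar controller state resembles homothetic tubes [5] and zooming quantizers [17]. Theorem 2 adapts the parity argument by which an orthant needs $n$ inequalities [18]. Theorem 3 adapts the link between intersections of halfspaces and rational approximation of the sign function [19]–[21].

Section II states the problem. Section III presents the main theorem and the closed-loop guarantees. Section IV constructs the polynomials, and Section V treats fewer barriers.

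## II. Problem Statement

We consider
$$
\dot x=Ax+Bu+w,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\quad w\in\mathcal W\subset\mathbb R^n, \tag{1}
$$
with measurable $u$ and $w$. Throughout, $(A,B)$ is stabilizable and the three sets are compact and convex. The origin belongs to $\mathcal W$ and to the interior of $\mathcal Z=\mathcal X\times\mathcal U$.

The *asymmetry* $s\ge1$ is the least number with $-\mathcal Z\subseteq s\mathcal Z$. We write $\|\cdot\|_{\mathcal Z}$ for the Minkowski gauge of $\mathcal Z$, likewise for other sets, and $|\cdot|$ for the Euclidean norm.

### A. Robust Model Predictive Control

Fix $\varepsilon\in(0,1)$. A set $K\subseteq(1-\varepsilon)\mathcal X$ is *robust controlled invariant* for the tightened constraints if, for every $x(0)\in K$ and every disturbance signal, some input with values in $(1-\varepsilon)\mathcal U$ keeps $x(t)\in K$ for all $t\geq0$.

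This property passes to unions and convex hulls. It passes to closures by weak compactness of the inputs. Hence there is a largest such set $\mathcal K_\varepsilon$, which is compact and convex.

If a causal controller guarantees the tightened constraints at all times, the states visited by its closed loop form such a set. Thus $\mathcal K_\varepsilon$ contains the feasible set of every robust MPC with this guarantee, whatever its horizon and policy class.

### B. Robust Control Barrier Functions

**Definition 1.** Polynomials $h_1,\dots,h_k$ form a *robust barrier system* if
$$\hat{\mathcal R}=\{x\in\mathbb R^n\mid h_1(x)\le0,\dots,h_k(x)\le0\}$$
is a nonempty subset of $\mathcal X$, and there is a continuous $\kappa:\mathbb R^n\to\mathcal U$ such that
$$
\langle\nabla h_j(x),Ax+B\kappa(x)+w\rangle<0 \tag{2}
$$
whenever $x\in\hat{\mathcal R}$, $h_j(x)=0$, and $w\in\mathcal W$.

Given a continuous stage cost $L$, a $C^1$ terminal cost $\hat V$, and $\beta>0$, the robust $\partial$MPC problem is
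$$
\begin{aligned}
&\underset{u\in\mathcal U}{\text{minimize}}\quad L(x,u)+\langle\nabla\hat V(x),Ax+Bu\rangle\\
&\text{subject to}\quad \max_{w\in\mathcal W}\langle\nabla h_j(x),Ax+Bu+w\rangle\le\beta\max\{-h_j(x),0\},\quad j=1,\dots,k.
\end{aligned} \tag{3}
$$
Each barrier contributes one linear inequality in $u$. For convex quadratic $L$ and polyhedral $\mathcal U$, this is a convex QP. For $k=1$ and $\mathcal W=\{0\}$, it agrees on $\hat{\mathcal R}$ with the scheme of [1] with a linear comparison function.

Let $\kappa_\partial$ be any selection of minimizers. As in [1], closed-loop solutions are meant in the sense of Krasovskii, that is,
$$u(t)\in\bigcap_{\delta>0}\overline{\operatorname{co}}\,\kappa_\partial(B_\delta(x(t))).$$
Such solutions exist locally on any open set where (3) is feasible [22].

### C. Time Scales

Let $\{z\mid |Nz|\le1\}$ be the ellipsoid of largest volume in $\mathcal Z\cap(-\mathcal Z)$. John's theorem gives
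$$
\|z\|_{\mathcal Z}\le|Nz|\le s\sqrt{n+m}\,\|z\|_{\mathcal Z},\qquad z=(x,u). \tag{4}
$$
Denote by $-a_j+\mathrm i\omega_j$ the closed-loop poles of the linear-quadratic regulator with stage cost $|Nz|^2$, ordered so that $a_1\ge\dots\ge a_n>0$. The *time-scale ratio* is $\chi=a_1/a_n$. We assume no bound on $\chi$ or on $|\omega_j|/a_j$, so stiff and lightly damped plants are included.

## III. Methodology

We study the static law $u=\kappa_\partial(x)$ and a rescaled version of it. Put $\vartheta=1-\varepsilon/2$ and let $\eta>0$. The *rescaled scheme* defines $\kappa_\partial$ by (3), with $A+\eta I$ in place of $A$ and $\vartheta\mathcal U$ in place of $\mathcal U$. It applies
$$
u=\lambda\,\kappa_\partial(x/\lambda),\qquad \dot\lambda=-\eta\lambda,
$$
and resets $\lambda$ to $\lambda/\vartheta$ whenever $\max_jh_j(x/\lambda)=1/2$. The main result is the following.

**Theorem 1.** *For all $n,m$ there is a number $\nu=\nu(n,m)$ with the following property. Every plant (1) with $0\in\mathcal K_\varepsilon$ has a robust barrier system of $n$ polynomials with*
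$$
\deg h_j\le(2s/\varepsilon)^{\nu},\qquad \mathcal K_\varepsilon\subseteq\hat{\mathcal R}\subseteq\mathcal X .
$$
*Moreover, there are $\beta,\eta>0$ such that, for every $L$, $\hat V$, and disturbance signal:*

1. *every maximal solution of the static scheme starting in $\hat{\mathcal R}$ exists for all $t\ge0$ and stays in $\hat{\mathcal R}$, where (3) is feasible;*
2. *every maximal solution of the rescaled scheme with $\lambda(0)\in(0,1]$ and $x(0)\in\lambda(0)\hat{\mathcal R}$ exists for all $t\ge0$ and satisfies*
$$
\|(x(t),u(t))\|_{\mathcal Z}\le\max\Big\{\lambda(0)e^{-\eta t},\ \sup_{t'\le t}\|w(t')\|_{\mathcal W}\Big\}\le 1. \tag{5}
$$

The tightening enters only the benchmark $\mathcal K_\varepsilon$. The controller meets the true constraints exactly, under the full disturbance. If $\mathcal X,\mathcal U,\mathcal W$ are symmetric, then $0\in\mathcal K_\varepsilon$ holds whenever $\mathcal K_\varepsilon$ is nonempty.

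The theorem rests on barriers that each move at their own time scale. They are constructed in Section IV.

**Proposition 1.** *Let $0\in\mathcal K_\varepsilon$. There are a number $1\le M\le(2s/\varepsilon)^{\nu}$, sum-of-squares polynomials $g_1,\dots,g_n$ of degree at most $M$, and a continuous $\kappa:\mathbb R^n\to\mathcal U$ with the following properties. Write*
$$\mathcal G_c=\{x\mid\max_jg_j(x)\le c\},\qquad \dot g_j=\langle\nabla g_j(x),Ax+B\kappa(x)+w\rangle .$$

- *(a) $\mathcal K_\varepsilon\subseteq\mathcal G_{1/4}$ and $\vartheta\mathcal G_2\subseteq\mathcal G_{1/4}$.*
- *(b) $(x,\kappa(x))\in\vartheta\mathcal Z$ for $x\in\mathcal G_2$.*
- *(c) On $\mathcal G_2\times\mathcal W$ we have $|\dot g_j|\le Ma_j$, and $\dot g_j\le-a_j/M$ wherever $g_j\ge1/4$.*

The polynomials $h_j=g_j-1$ are then a robust barrier system with $\hat{\mathcal R}=\mathcal G_1\supseteq\mathcal K_\varepsilon$. The next two lemmas give the remaining claims of Theorem 1.

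### A. Recursive Feasibility

**Lemma 1.** *For any robust barrier system, claim 1 holds for all sufficiently large $\beta$.*

*Proof.* Let $\psi_j(x)$ be the left side of the $j$th constraint of (3) at $u=\kappa(x)$. By (2), $h_j$ is negative on the compact set $\hat{\mathcal R}\cap\{\psi_j\ge0\}$. Hence $\psi_j<\beta\max\{-h_j,0\}$ on $\hat{\mathcal R}$ for large $\beta$, and by continuity on a neighborhood. Problem (3) is feasible there and attains its minimum.

The feasible inputs form a convex set with closed graph in $x$, so every Krasovskii input is feasible. Thus $\frac{d}{dt}h_j\le0$ almost everywhere on $\{h_j\ge0\}$. Solutions therefore remain in the compact set $\hat{\mathcal R}$ and are complete. ∎

### B. Input-to-State Estimate

**Lemma 2.** *For $h_j=g_j-1$, claim 2 holds for small $\eta$ and all $\beta\ge3Ma_1$.*

*Proof.* Choose $\eta$ such that $\eta|\langle\nabla g_j(x),x\rangle|\le a_j/M$ on $\mathcal G_2$ for all $j$. By (b) and (c), the input $\kappa$ is feasible for the modified problem on $\mathcal G_2$. Between resets, $\tilde x=x/\lambda$ and $\tilde u=u/\lambda$ satisfy
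$$\dot{\tilde x}=(A+\eta I)\tilde x+B\tilde u+w/\lambda .$$
The reset rule keeps $\tilde x$ in $\mathcal G_{3/2}$, and by (a) each reset returns it to $\mathcal G_{1/4}$. Since $\lambda(t)\ge\lambda(0)e^{-\eta t}$, the speed of $\tilde x$ is bounded on bounded time intervals. Resets therefore do not accumulate, and solutions are complete.

Let $\bar w(t)$ be the supremum in (5). Suppose a reset occurs at time $t$ with $\lambda(t^-)\ge\bar w(t)$. Then $w/\lambda\in\mathcal W$ has held since the previous reset, or since time zero. As in Lemma 1, $\tilde x$ has stayed in $\hat{\mathcal R}$, a contradiction. Hence
$$\vartheta\lambda(t)\le\max\{\lambda(0)e^{-\eta t},\bar w(t)\}.$$
Since $(x,u)\in\vartheta\lambda\mathcal Z$, this proves (5). ∎

*Remark 1.* The disturbance may represent a continuous nonlinearity $w=\phi(x)$. If $\|\phi(x)\|_{\mathcal W}\le\|x\|_{\mathcal X}$ on $\mathcal X$, then $w/\lambda\in\mathcal W$ at all times. No reset occurs, and the state of the nonlinear plant converges exponentially.

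## IV. Polynomial Synthesis

This section proves Proposition 1. Ordinary polynomial approximation is not enough, because its error is multiplied by the fastest speed while the margin may be proportional to the slowest one. We avoid comparing different speeds.

The exponent $\nu$ may grow from line to line but depends only on $n,m$. We use three conventions.

- The letter $C$ denotes numbers between $1$ and $(2s)^\nu$ that depend only on $n,m,s$.
- A number is *moderate* if it is at most $(2s/\varepsilon)^\nu$.
- A smooth map is *tame* if it and its derivatives up to order two are bounded at each point $y$ by $(2s(1+|y|)/\varepsilon)^\nu$. Sums, products, and compositions of tame maps are tame.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and let $\mathbb D$ be the closed unit polydisc. With $\Lambda=\operatorname{diag}(a_j)$ and $\Omega=\operatorname{diag}(\mathrm i\omega_j)$, put
$$
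y\cdot\xi=\operatorname{Re}(y^*\xi),\qquad \langle y,\xi\rangle_a=y\cdot\Lambda^{-1}\xi,\qquad \partial_\Omega\phi(\xi)=\nabla\phi(\xi)\cdot\Omega\xi .
$$
The map $\Omega$ is skew for both inner products. We write $\nabla^a$ for the gradient with respect to $\langle\cdot,\cdot\rangle_a$, and $\nabla_l$ for the ordinary gradient in the $l$th complex coordinate.

### A. Cascade Coordinates

**Lemma 3.** *There are an injective real-linear map $T:\mathbb R^n\to\mathbb C^n$ and a real input $v=J(u-Fx)$, with $J$ invertible, such that $\xi=Tx$ satisfies*
$$
\dot\xi=f(\xi,v,w):=\Omega\xi+\Lambda\,p(\xi,v,w),\qquad p=(\Gamma-I)\xi+\tilde Bv+\Lambda^{-1}Tw. \tag{6}
$$
*Here $\Gamma$ is strictly lower triangular, $\sum_{j,l}|\Gamma_{jl}|\le1/2$, and $\|\tilde B\|\le C$. Moreover:*

1. *$(x,u)=O(\xi,v)$ for a real-linear map $O$ on $\mathbb C^n\times\mathbb R^m$ with $\|O(\xi,v)\|_{\mathcal Z}\le C(|\xi|+|v|)$;*
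2. *$|\xi|$, $|v|$, and $|\Lambda^{-1}Tw|$ are at most $C$ on $\mathcal K_\varepsilon\times\mathcal U\times\mathcal W$.*

*Proof.* The regulator of Section II-C has a Riccati solution $P\succ0$ and a gain $F$ satisfying
$$2x^\top P(Ax+Bu)+|Nz|^2=|J(u-Fx)|^2$$
for an invertible $J$. Apply $P^{1/2}$ to the state, followed by a unitary Schur transformation. This gives a realization $(\bar A,\bar B,\bar C,D)$ of $v\mapsto Nz$ in which $\bar A$ is lower triangular with diagonal entries $-a_j+\mathrm i\omega_j$. The Riccati identity becomes
$$\bar A+\bar A^*=-\bar C^*\bar C,\qquad \bar B=-\bar C^*D,\qquad D^\top D=I .$$
The $j$th column of $\bar C$ is therefore $\sqrt{a_j}\,c_j$ with $|c_j|^2=2$.

Multiply the $j$th coordinate by $\sqrt{a_j}$, call the result $\xi=Tx$, and put $\tilde w=\Lambda^{-1}Tw$. Then $Nz=\sum_lc_l\xi_l+Dv$, and
$$
\begin{aligned}
\dot\xi_j&=(-a_j+\mathrm i\omega_j)\xi_j-a_jc_j^*\Big(\sum_{l<j}c_l\xi_l+Dv\Big)+a_j\tilde w_j\\
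&=(a_j+\mathrm i\omega_j)\xi_j-a_jc_j^*\zeta_j+a_j\tilde w_j,\qquad \zeta_j:=Nz-\sum_{l>j}c_l\xi_l .
\end{aligned}
$$
By the second line, every bounded trajectory satisfies
$$
\xi_j(t)=\int_0^\infty k_j(t')\,(c_j^*\zeta_j-\tilde w_j)(t+t')\,dt',\qquad k_j(t')=a_je^{-(a_j+\mathrm i\omega_j)t'}, \tag{7}
$$
where $\|k_j\|_{L^1}=1$.

First take a trajectory in $\mathcal K_\varepsilon$ with $w=0$. Then $\sup|\xi_j|\le\sqrt2\sup|\zeta_j|$, and hence $\sup|\zeta_{j-1}|\le3\sup|\zeta_j|$. By (4), $|\zeta_n|\le C$. Thus $|\xi|\le C$ on $\mathcal K_\varepsilon$, and $|v|=|Dv|\le C$ on $\mathcal K_\varepsilon\times\mathcal U$.

Next fix $w\in\mathcal W$. Let the disturbance equal $w$ on a measurable set $I$ of times and zero elsewhere. Some trajectory remains in $\mathcal K_\varepsilon$, so (7) gives $|\tilde w_j|\,|\int_Ik_j|\le C$. The mean over $\theta$ of $\int\max\{\operatorname{Re}(e^{\mathrm i\theta}k_j),0\}$ is $1/\pi$. Hence some $I$ has $|\int_Ik_j|\ge1/\pi$, and $|\tilde w_j|\le C$.

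Finally, multiply $\xi_j$ by $(2n^2)^{-j}$. The off-diagonal coefficients in the first line then have total size at most $1/2$, and the other bounds change by factors $C$. The map $O$ is $N^{-1}(\operatorname{Re}\sum_lc_l\xi_l+Dv)$, expressed in the rescaled coordinates. ∎

From now on we consider (6) on all of $\mathbb C^n$.

### B. Smoothed Extremal Aiming

Let $\rho=\varepsilon/C_*$, where $C_*\geq4$ is a constant of type $C$ fixed in Section IV-D. No constant $C$ below depends on this choice. Define
$$K_1=T\mathcal K_\varepsilon+\rho\mathbb D .$$
This set is convex, has radius at most $C$, and contains $\rho\mathbb D$.

**Lemma 4.** *There are a smooth convex function $\Psi$, with $\Pi=\nabla^a\Psi$, and a smooth map $\bar v:\mathbb C^n\to\mathbb R^m$ such that, for all $y\in\mathbb C^n$ and $w\in\mathcal W$:*

1. *$\Pi(y)\in K_1$, $|\bar v(y)|\le C$, and $\|O(\Pi(y),\bar v(y))\|_{\mathcal Z}\le1-\varepsilon+C\rho$;*
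2. *$\Pi(y)=y$ if $y+\frac12\rho^2\mathbb D\subseteq K_1$;*
3. *$\langle y,f(\Pi(y),\bar v(y),w)\rangle_a\le C-\frac\rho2|y|$;*
4. *$\Pi$ and $r(y):=\langle y,\Omega\Pi(y)\rangle_a$ are tame, $\|D\Pi\|$ is globally moderate, and $|r(y)|\le C\rho^{-4n}(1+|y|)^{2n+1}$.*

*Proof.* Let $\Pi_0$ be the projection onto $K_1$ for $\langle\cdot,\cdot\rangle_a$. It equals $\nabla^a\Psi_0$ for the convex $C^1$ function
$$\Psi_0(y)=\max_{\xi\in K_1}\big(\langle y,\xi\rangle_a-\tfrac12\langle\xi,\xi\rangle_a\big).$$
We proceed in three steps.

*(i) Aiming.* Write $\Pi_0(y)=Tx+\xi'$ with $x\in\mathcal K_\varepsilon$ and $\xi'\in\rho\mathbb D$, and put $q=y-\Pi_0(y)$. The functional $\langle q,\cdot\rangle_a$ is maximal over $T\mathcal K_\varepsilon$ at $Tx$ and over $\rho\mathbb D$ at $\xi'$.

Let $u\in(1-\varepsilon)\mathcal U$ minimize $\langle q,TBu\rangle_a$. For each constant $w\in\mathcal W$, some trajectory from $x$ remains in $\mathcal K_\varepsilon$. Along it,
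$$0\ge\langle q,T(x(t)-x)\rangle_a\ge t\,\langle q,T(Ax+Bu+w)\rangle_a+o(t).$$
With $v=J(u-Fx)$, this gives $\langle q,f(Tx,v,w)\rangle_a\le0$ for all $w\in\mathcal W$.

Since $\xi'_j=\rho q_j/|q_j|$ whenever $q_j\ne0$, we also have $\langle q,\Omega\xi'\rangle_a=0$ and $q\cdot(\Gamma-I)\xi'\le-\frac\rho2|q|$. Furthermore, $\langle\Pi_0(y),f\rangle_a=\Pi_0(y)\cdot p\le C$ at $(\Pi_0(y),v,w)$. Adding these estimates yields
$$
r_0(y)+y\cdot p(\Pi_0(y),v,w)\le C-\tfrac\rho2|y|,\qquad r_0(y):=\langle y,\Omega\Pi_0(y)\rangle_a . \tag{8}
$$
Also $|v|\le C$ and $\|O(\Pi_0(y),v)\|_{\mathcal Z}\le1-\varepsilon+C\rho$. The inputs $v$ with these three properties form a nonempty compact convex set with closed graph in $y$. Its element $v_0(y)$ of least norm is Borel measurable.

*(ii) The rotation term.* By (8), $r_0\le C(1+|y|)$. Since $r_0=-\partial_\Omega\Psi_0$ and $e^{t\Omega}$ preserves volume and centered balls, $r_0$ has integral zero over each such ball. The one-sided bound therefore gives
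$$
\int_{|y|\le R}|r_0|\le CR^{2n+1}\qquad(R\ge1), \tag{9}
$$
however large $\Omega$ is.

*(iii) Smoothing.* Convolve $\Psi_0$ and $v_0$ with a standard radial mollifier of radius $\rho^2/2$ to obtain $\Psi$ and $\bar v$. Claim 1 follows by convexity, and claim 2 by symmetry of the kernel.

Radial convolution commutes with $\partial_\Omega$, so $r$ is the mollification of $r_0$. The map $p$ is affine and is bounded by $C$ on the arguments in (8). Averaging (8) thus gives claim 3. Claim 4 follows from $|\Pi_0|\le C$ and (9) by differentiating the kernel. ∎

### C. One Barrier per Time Scale

The barriers are the differences between one convex function and its partial minima.

**Lemma 5.** *There are tame functions $H_1,\dots,H_n\ge0$ and a smooth feedback $v^\star$ on $\mathbb C^n$ with the following properties. Let $\mathcal N=\{\max_jH_j\le2\}$.*

1. *$a_j^{-1}\partial_\Omega H_j$ is tame, and so is $(a_l/a_j)\nabla_lH_j$ for $l\le j$.*
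2. *$\mathcal N\subseteq(1+\rho)K_1$, and $H_j(\xi)\le1/4$ if $\xi+\rho^2\mathbb D\subseteq K_1$.*
3. *On $\mathcal N$, we have $|v^\star|\le C$ and $\|O(\xi,v^\star)\|_{\mathcal Z}\le1-\varepsilon+C\rho$.*
4. *On $\mathcal N\times\mathcal W$, the derivative along $f(\xi,v^\star,w)$ satisfies $\dot H_j\le-\rho a_j/C$ wherever $H_j\ge1/4$.*

*Proof.* For a constant $C_0$ to be chosen, define
$$
\ell_{n+1}=1,\qquad \ell_j=(C_0\ell_{j+1}/\rho)^{8n+3},\qquad e_j=\frac{\rho^4}{4\ell_j},\qquad E=\operatorname{diag}(e_j).
$$
All $\ell_j$ and $1/e_j$ are moderate, and $e_1\le\dots\le e_n$. The constants $C$ below do not depend on $C_0$.

*(i) Definition.* The function $\Psi(y)+\frac12\langle y,Ey\rangle_a$ is smooth and strongly convex. Its gradient $\Xi(y)=\Pi(y)+Ey$ is therefore a diffeomorphism. The inverse is $Y=\nabla^a\Phi$, where $\Phi$ is the convex conjugate with respect to $\langle\cdot,\cdot\rangle_a$.

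Let $\Phi_j(\xi)$ be the minimum of $\Phi$ over the first $j$ coordinates. It is attained at $\xi^j=\Xi(y^j)$, where $y^j$ is determined by
$$y^j_l=0\quad(l\le j),\qquad \Xi_l(y^j)=\xi_l\quad(l>j).$$
Then $\nabla^a\Phi_j(\xi)=y^j$. With $y=Y(\xi)$, put
$$H_j=\frac{a_j}{\ell_j}(\Phi-\Phi_j),\qquad v^\star(\xi)=\bar v(y).$$

*(ii) Tameness.* The Jacobian $D\Xi$ has moderate entries. It is self-adjoint for $\langle\cdot,\cdot\rangle_a$ and satisfies $D\Xi\succeq E$, so $\det D\Xi\ge e_1^{2n}$. By Cramer's rule, its inverse is moderate in the unweighted norm, regardless of the $a_j$. Since $\Xi(0)=0$, the map $Y$ is tame.

The same argument applies to the principal submatrices of $D\Xi$. Hence $y^j$ and $\xi^j$ are tame functions of $\xi$. Now
$$
\ell_jH_j(\xi)=\int_0^1\sum_{l\le j}\frac{a_j}{a_l}\,Y_l\big(\xi^j+t(\xi-\xi^j)\big)\cdot(\xi_l-\xi^j_l)\,dt,
$$
and $a_j\le a_l$ in this sum, so $H_j$ is tame. Claim 1 follows from
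$$
\ell_j\,\partial_\Omega H_j=a_j\big(r(y)-r(y^j)\big),\qquad \ell_j\nabla_lH_j=\frac{a_j}{a_l}\,y_l\quad(l\le j).
$$

*(iii) Sublevel sets.* Since $DY\preceq E^{-1}$, subtracting $e_ly_l$ from $\xi_l$ lowers $\Phi$ by at least $e_l|y_l|^2/(2a_l)$. Hence
$$e_l|y_l|^2\le2\ell_lH_l(\xi).$$
For $l>j$ we have $H_l(\xi^j)\le H_l(\xi)$, because $\Phi(\xi^j)\le\Phi(\xi)$ while $\Phi_l$ agrees at the two points. On $\mathcal N$ we conclude that
$$
e_l|y_l|\le\rho^2\quad\text{for all }l,\qquad |y^j|\le C\ell_{j+1}/\rho^2 . \tag{10}
$$
Thus $\xi=\Pi(y)+Ey\in K_1+\rho^2\mathbb D\subseteq(1+\rho)K_1$, and claim 3 follows from Lemma 4.

In the other direction, convexity gives $\Phi(\xi)-\Phi(\xi^j)\le\langle y,\xi-\xi^j\rangle_a$. Only coordinates $l\le j$ contribute, and for these $\xi^j_l=\Pi_l(y^j)$ is bounded by $C$. Therefore
$$
\ell_jH_j(\xi)\le C|y|\qquad\text{for }\xi\in2K_1. \tag{11}
$$
Suppose $\xi+\rho^2\mathbb D\subseteq K_1$. For large $C_0$, the point $(I+E)^{-1}\xi$ lies in $\xi+\frac12\rho^2\mathbb D$. By claim 2 of Lemma 4 it equals $Y(\xi)$, so $|y|\le C$. Then (11) gives $H_j\le1/4$ for large $C_0$. This proves claim 2.

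*(iv) Decrease.* Since $e_l\le e_j$ for $l<j$,
$$y\cdot\Gamma Ey\le\sum_{l<j}|\Gamma_{jl}|\sqrt{e_je_l}\,|y_j||y_l|\le\tfrac12\,y\cdot Ey .$$
Also $\langle y,\Omega Ey\rangle_a=0$. Claim 3 of Lemma 4 thus remains true with $\xi=\Pi(y)+Ey$ in place of $\Pi(y)$. On $\mathcal N$, claim 4 of Lemma 4 together with (10) and (11) gives
$$
\begin{aligned}
\frac{\ell_j}{a_j}\dot H_j&=\langle y,f\rangle_a-r(y^j)-y^j\cdot p\\
&\le-\frac{\rho\,\ell_j}{C}H_j+C\rho^{-8n-2}\ell_{j+1}^{2n+1}.
\end{aligned}
$$
If $H_j\ge1/4$ and $C_0$ is large, the second term is at most half the magnitude of the first. This proves claim 4. ∎

### D. Polynomial Approximation

*Proof of Proposition 1.* Choose $C_*$ such that $1-\varepsilon+C\rho\le\vartheta$ in Lemma 5. Since $\rho\le\varepsilon/4$, we also have $\vartheta(1+\rho)\le1-\rho$. Choose a constant $R$ of type $C$ with $2K_1\subseteq\frac R2\mathbb D$.

*(i) An operator that commutes with rotations.* For a function $\phi$ of $(\xi_l,\dots,\xi_n)$, let $S\phi=(\psi\phi)*\pi_k$ in those variables. Here $\psi$ is a smooth radial cutoff, equal to one up to radius $nR$ and zero beyond $2nR$. The Landau kernel $\pi_k$ is proportional to $(1-|\xi|^2/(3nR)^2)^k$ and has unit integral over the ball of radius $3nR$.

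Then $S\phi$ is a polynomial of degree at most $2k$, and $S$ commutes with $\partial_\Omega$. On $R\mathbb D$, the operator averages $\psi\phi$ against a probability density with first absolute moment at most $Ck^{-1/2}$. For tame $\phi$, both $S\phi-\phi$ and its gradient are thus bounded there by a moderate multiple of $k^{-1/2}$.

*(ii) Separating the speeds.* Write $H_j=H_j(0)+\sum_lH_{jl}$, where
$$H_{jl}=H_j(0,\dots,0,\xi_l,\dots,\xi_n)-H_j(0,\dots,0,\xi_{l+1},\dots,\xi_n).$$
By Lemma 5 and integration in $\xi_l$, the function $\max\{1,a_l/a_j\}H_{jl}$ is tame. So is $a_j^{-1}\partial_\Omega H_{jl}$, because setting coordinates to zero commutes with $\partial_\Omega$. Put
$$\hat H_j=H_j(0)+\sum_lSH_{jl}.$$

The error $SH_{jl}-H_{jl}$ depends only on $\xi_l,\dots,\xi_n$. Apart from rotation, these coordinates move at speed at most $Ca_l$ on $\mathcal N$. The gradient of the error carries the factor $\min\{1,a_j/a_l\}$, and its rotational derivative is $(S-I)\partial_\Omega H_{jl}$. Hence, for a moderate $M'$,
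$$
|\hat H_j-H_j|\le M'k^{-1/2}\ \text{ on }R\mathbb D,\qquad |\dot{\hat H}_j-\dot H_j|\le M'k^{-1/2}a_j\ \text{ on }\mathcal N\times\mathcal W. \tag{12}
$$

*(iii) Confinement.* Define
$$g_j=\hat H_j^2+2(|\xi_j|/R)^{2k}.$$
Take $k$ moderate, with $M'k^{-1/2}\le1/20$ and $2\cdot4^{-k}\le1/20$. If all $g_j\le2$, then $\xi\in R\mathbb D$. By (12), $\xi\in\mathcal N\subseteq\frac R2\mathbb D$. On $\mathcal N$, the added term is at most $1/20$, and its derivative has magnitude at most $Ck4^{-k}a_j$.

On $\mathcal N$, the condition $H_j\le1/4$ implies $g_j<1/4$. The condition $g_j\ge1/4$ implies $\hat H_j>2/5$ and $H_j>1/4$. Increase $k$, keeping it moderate, until the derivative errors are small compared with the margin in claim 4 of Lemma 5. This gives the decrease in (c). The bound $|\dot g_j|\le Ma_j$ follows from tameness, claim 1 of Lemma 5, and (12).

Finally, substitute $\xi=Tx$, and let $\kappa(x)$ be the projection of $Fx+J^{-1}v^\star(Tx)$ onto $\mathcal U$. By claim 3 of Lemma 5, the projection has no effect on $\mathcal G_2$, and (b) holds. Both $T\mathcal K_\varepsilon$ and $(1-\rho)K_1$ remain in $K_1$ after adding $\rho^2\mathbb D$. Since $\vartheta\mathcal N\subseteq(1-\rho)K_1$, claim 2 of Lemma 5 gives (a). ∎

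This completes the proof of Theorem 1.

## V. Fewer Barriers

The lower bounds use the controllable plants
$$
\dot x_j=\gamma_j(-x_j+u_j+\bar w_j),\qquad |x_j|\le4,\quad |u_j|\le1,\quad |\bar w_j|\le2, \tag{13}
$$
with $\gamma_1\ge\dots\ge\gamma_n>0$. They have $m=n$, $s=1$, and $\mathcal K_\varepsilon=(1-\varepsilon)\mathcal X$ for $\varepsilon\le1/2$. The poles in Section II-C are $-\gamma_j\sqrt{17}/4$, so $\chi=\gamma_1/\gamma_n$.

The disturbance can cancel the input. By (2), the set $\hat{\mathcal R}$ of any robust barrier system is therefore invariant under all solutions of
$$
\dot x_j=\gamma_j(-x_j+w'_j),\qquad |w'_j|\le1. \tag{14}
$$
Such a set has an almost flat face.

**Lemma 6.** *Let $n\ge2$, $\gamma_{n-1}\ge1$, and $\gamma_n=\tau<1/12$. Let $K\subseteq[-4,4]^n$ be nonempty, compact, and invariant for (14), and put $b=\max_Kx_n$. Then*
$$[-\tfrac12,\tfrac12]^{n-1}\times\{b-\sigma\}\subseteq K\qquad\text{for }12\tau\le\sigma\le1 .$$

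*Proof.* Constant inputs show that $[-1,1]^n\subseteq K$, so $1\le b\le4$. Start at a point of $K$ with $x_n=b$ and set $w'_n=0$. Within time $\log10<3$, the other coordinates can be steered to any point of $[-\frac12,\frac12]^{n-1}$ and then held there. After time $3$, the coordinate $x_n=be^{-\tau t}$ sweeps out $(0,be^{-3\tau}]$. The claim follows because $be^{-3\tau}\ge b-12\tau$ and $K$ is closed. ∎

### A. Necessity of $n$ Barriers

**Theorem 2.** *For all $n$ and $d$, some plant (13) has no robust barrier system consisting of fewer than $n$ polynomials of degree at most $d$.*

*Proof.* Call polynomials $p_1,\dots,p_k$ *confining* if the set $\mathcal O=\{p_1>0,\dots,p_k>0\}$ is nonempty, lies in $[-4,4]^n$, and has a closure that is invariant for (14).

A robust barrier system gives a confining family $p_i=-h_i$. Indeed, $\hat{\mathcal R}$ contains $[-1,1]^n$. Zero sets of nonzero polynomials are nowhere dense, so $\mathcal O$ is dense in the interior of $\hat{\mathcal R}$. That interior is invariant, because the flow maps of (14) are homeomorphisms.

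We show by induction on $n$ that, for each $d$, some rates admit no confining family with $k<n$ and degree at most $d$. For $n=1$, the empty family gives $\mathcal O=\mathbb R$, which is not confining.

For $n\ge2$, take the rates supplied for dimension $n-1$ and degree $2d$, scaled so that $\gamma_{n-1}=1$. Suppose that confining families with $k<n$ and degree at most $d$ exist along a sequence $\gamma_n=\tau\to0$. We pass to subsequences freely, so $k$ is fixed.

*(i) A limiting slice.* With $b=\sup_{\mathcal O}x_n$, expand
$$p_i(x',b-\sigma)=\sum_{l=0}^d\sigma^lp_{il}(x').$$
Fix a norm on polynomials. For each $i$, two nonzero quantities $\sigma^l\|p_{il}\|$ with different $l$ coincide at exactly one $\sigma>0$. The total number of such crossings is bounded. We can thus choose $\sigma_\tau\in[\sqrt\tau,1]$ whose logarithmic distance from all crossings tends to infinity.

At $\sigma_\tau$, one term of each expansion dominates the others. Along a subsequence its index $l_i$ is constant, and
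$$
\frac{p_i(x',b-\theta\sigma_\tau)}{\sigma_\tau^{l_i}\|p_{il_i}\|}\longrightarrow\theta^{l_i}q_i(x') \tag{15}
$$
locally uniformly in $(x',\theta)$. The $q_i$ are nonzero polynomials of degree at most $d$. Let
$$\mathcal O_\pm=\{x'\mid(\pm1)^{l_i}q_i(x')>0\text{ for all }i\}.$$
No point of $\mathcal O$ has $x_n>b$, so $\mathcal O_-$ is empty. Likewise, (15) gives $\mathcal O_+\subseteq[-4,4]^{n-1}$. By Lemma 6, all $q_i$ are nonnegative on $[-\frac12,\frac12]^{n-1}$, so $\mathcal O_+$ is nonempty.

*(ii) Invariance of the slice.* Let $\Theta$ be a flow map of the first $n-1$ equations of (14), for a fixed input and duration. Let $x'\in\mathcal O_+$. Then $(x',b-\sigma_\tau)\in\mathcal O$ for small $\tau$. During the flow, the last coordinate moves by $O(\tau)=o(\sigma_\tau)$. Invariance and (15) give $q_i(\Theta x')\ge0$ for all $i$.

Since $\Theta(\mathcal O_+)$ is open and the $q_i$ are nonzero, it lies in the closure of $\mathcal O_+$. That closure is therefore invariant.

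*(iii) Removing one polynomial.* Since $\mathcal O_+\ne\mathcal O_-$, some $l_i$ is odd, say $l_1$. For $i\ge2$, put $\tilde q_i=q_iq_1$ if $l_i$ is odd and $\tilde q_i=q_i$ otherwise. Outside the zero set of $q_1$, the open set $\{\tilde q_2>0,\dots,\tilde q_k>0\}$ equals $\mathcal O_+\cup\mathcal O_-=\mathcal O_+$. The two sets thus have the same closure.

We have found a confining family of $k-1<n-1$ polynomials of degree at most $2d$ in dimension $n-1$. This contradicts the choice of the rates. ∎

### B. A Single Barrier

**Theorem 3.** *There are $\nu=\nu(n,m)$ and an absolute constant $c_0>0$ such that the following hold.*

1. *Every plant (1) with $0\in\mathcal K_\varepsilon$ has a robust barrier system consisting of one polynomial $h$, with $\mathcal K_\varepsilon\subseteq\hat{\mathcal R}$ and $\deg h\le(2s/\varepsilon)^\nu(1+\log\chi)$.*
2. *If $n=2$, this bound improves to $(2s/\varepsilon)^\nu\sqrt{1+\log\chi}$.*
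3. *For the plants (13) with $n=2$, every robust barrier system consisting of one polynomial has degree at least $c_0\sqrt{\log\chi}$.*

*Proof.* For the upper bounds we use $g_j$, $\kappa$, and $M$ from Proposition 1.

*Claim 1.* Let $k$ be the least integer with $4^{k-1}>n^2M^2\chi$, and put $h=\sum_jg_j^k-1$. Then $\mathcal G_{1/4}\subseteq\hat{\mathcal R}\subseteq\mathcal G_1$. Where $h=0$, some $j$ has $g_j^k\ge1/n$, and in particular $g_j\geq1/4$. By (c),
$$\dot h/k\le-\frac{a_n}{nM}+n4^{1-k}Ma_1<0 .$$

*Claim 2.* By claim 1, we may assume $t_0:=2M^2/\chi\le1$. Let $k$ be the least integer with $k\ge\sqrt{\log_2\chi}$ and $4^{k-1}>6k^2M^4$. With $t_i=2^{ki}t_0$, define
$$\varphi(\sigma)=\frac1k\sum_{i=0}^{k-1}\frac{\sigma t_i}{\sigma^2+t_i^2}.$$
This function has the sign of $\sigma$ and is at most $1/2$. It satisfies
$$
\varphi'\ge\frac1{3kt_0}\ \text{ on }[0,t_0/2],\qquad \varphi\ge4^{-k}\ \text{ and }\ |\sigma\varphi'|\le\varphi\ \text{ on }[t_0/2,1].
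$$
The derivative bounds follow by differentiating the summands. For the lower bound on $\varphi$, note that $2^kt_{k-1}\ge1$. Hence each $\sigma\in[t_0/2,1]$ is within a factor $2^k$ of some $t_i$, and $\varphi(\sigma)\ge2^{-k-1}/k\ge4^{-k}$.

Substitute $\sigma=1-g_2\le1$ and put
$$h=\big(g_1^k-\varphi(\sigma)\big)\prod_i(\sigma^2+t_i^2).$$
This polynomial has degree at most $3kM$, and $\mathcal G_{1/4}\subseteq\hat{\mathcal R}\subseteq\mathcal G_1$. It remains to check (2) where $g_1^k=\varphi(\sigma)$.

If $\sigma\ge t_0/2$, then $1/4\le g_1\le1$, and
$$\frac{d}{dt}\log\frac{g_1^k}{\varphi(\sigma)}\le-\frac{ka_1}{M}+\frac{2Ma_2}{t_0}=-\frac{(k-1)a_1}{M}<0 .$$
If $0\le\sigma\le t_0/2$, then $g_2\ge1/2$, so $\dot\sigma\ge a_2/M$. Therefore
$$\frac{d}{dt}\big(g_1^k-\varphi(\sigma)\big)\le k4^{1-k}Ma_1-\frac{a_1}{6kM^3}<0 .$$

*Claim 3.* Let $d=\deg h\ge1$, and scale time so that $\gamma_1=1$ and $\gamma_2=\tau=1/\chi$. By decreasing $c_0$, we may assume $\chi\ge144$. With $b$ from Lemma 6, define
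$$P(\sigma)=-\int_{-1/2}^{1/2}h(x_1,b-\sigma)\,dx_1,\qquad Q(\sigma)=\int_5^6h(x_1,b-\sigma)\,dx_1 .$$
The second integrand is always positive. The first is nonpositive for $12\tau\le\sigma\le1$ and positive for $\sigma<0$.

The $L^1$ norms of a polynomial of degree at most $d$ on these two intervals differ by a factor of at most $e^{c_1d}$, with $c_1$ absolute. This follows by expanding in the Legendre polynomials of either interval. Hence
$$
e^{-c_1d}\le\operatorname{sgn}(\sigma)\frac{P(\sigma)}{Q(\sigma)}\le e^{c_1d}\qquad(12\tau\le|\sigma|\le1). \tag{16}
$$

Put $\mu=\log(\chi/12)/(8d+4)$. The polynomial $PQ$ has at most $2d$ complex zeros. Thus some interval $(te^{-2\mu},te^{2\mu})\subseteq[12\tau,1]$ contains none of their moduli. Suppose $\mu\ge1$. For real $\sigma$ with $te^{-\mu}\le|\sigma|\le te^\mu$, factoring gives
$$\frac{P(\sigma)}{Q(\sigma)}=c\,\sigma^l\prod_i\big(1-\theta_i(\sigma)\big)^{\pm1},\qquad |\theta_i(\sigma)|\le1/e .$$
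Here $c$ is real, $l$ is an integer, and each $\theta_i$ is $\zeta/\sigma$ or $\sigma/\zeta$ for a zero $\zeta$ of $PQ$.

The product is positive, because nonreal factors occur in conjugate pairs. Its logarithm has magnitude at most $d$. The sign change in (16) forces $l$ to be odd, so $|l|\ge1$. Comparing $\sigma=te^{\mu}$ with $\sigma=te^{-\mu}$ gives $2\mu\le2c_1d+2d$.

Thus $\mu\le(c_1+1)d$, which also holds if $\mu<1$. It follows that
$$\tfrac12\log\chi\le\log(\chi/12)\le12(c_1+1)d^2. \qquad ∎$$

### C. Discussion

Table I collects the bounds for fixed $n$, $m$, $s$, and $\varepsilon$. The lower bounds use $m=n$, $s=1$, and $\varepsilon\le1/2$.

**Table I.** Worst-case degree as the time-scale ratio $\chi$ grows.

| Barrier constraints in (3) | Degree |
|---|---|
| $n$ | bounded |
| fewer than $n$ | unbounded, and $O(\log\chi)$ |
| one, for $n=2$ | $\Theta(\sqrt{\log\chi})$ |

The obstruction in (13) comes from the disturbance. Without it, $\sum_jx_j^{2k}-4^{2k}$ is a barrier for all rates. With it, the fast states never settle, so the boundary that holds a slow state must be almost flat in every faster direction. This suggests giving each time scale its own constraint in the online QP.

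The results have four limitations. The construction starts from $\mathcal K_\varepsilon$, so it bounds the size of the controller and not the offline effort or the degrees of sum-of-squares multipliers. The exponent $\nu$ obtained here grows rapidly with $n$. The estimate (5) uses the scalar state $\lambda$, and we make no claim about near-optimal closed-loop cost. Finally, the exact order for a single barrier remains open for $n\ge3$.

## VI. Conclusion

For stabilizable linear plants with compact convex constraints, persistent disturbances, and a robustly safe origin, the horizon of robust MPC can be replaced by $n$ polynomial barrier constraints of plant-independent degree. The loss in feasibility is at most an $\varepsilon$-tightening of the constraints. In general, $n-1$ barriers cannot achieve this. A single barrier must depend on the plant's time scales through its degree, by exactly the square root of their logarithmic ratio in the planar worst case.
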